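# A SHORT PROOF OF COMON'S CONJECTURE FOR REAL AND COMPLEX SYMMETRIC TENSORS OF RANK AT MOST THEIR ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang, and Qi proved that a real or complex symmetric tensor of order $m$ and rank $r\le m$ has symmetric rank $r$, and that every rank decomposition is symmetric when $r<m$. We give a short, self-contained proof of both statements. It rests on one dimension count: if some rank decomposition is not symmetric, then $r\ge m+d-2$, where $d$ is the rank of the mode-1 unfolding. With a brief further argument, the same count shows that the two ranks agree whenever $m\ge3$ and $r\le m+d-2$.

**Key words.** symmetric tensor, rank, symmetric rank, rank decomposition, Comon's Conjecture

**AMS subject classifications.** 15A03, 15A69

## 1. Introduction

A tensor of order $m$ is an array whose entries carry $m$ indices, and it is symmetric when the order of these indices does not matter. A CP decomposition writes a tensor as a sum of outer products of vectors. The least possible number of terms is the rank. For a symmetric tensor one may also require each term to be symmetric, and the least number of terms is then the symmetric rank. The two numbers agree for real and complex symmetric matrices, which suggested the following statement [2].

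**Comon's Conjecture.** *The symmetric rank of a symmetric tensor equals its rank.*

The conjecture fails in general. Lovitz [6] gives a $27\times27\times27$ counterexample over $\mathbb R$ and $\mathbb C$, built on a method of Shitov, and reviews the earlier constructions. Li [5] gives a real counterexample of order 4 and dimension 4. On the other hand, the conjecture holds over $\mathbb R$ and $\mathbb C$ in several cases of small rank: (1) the symmetric rank is at most 2 [2]; (2) the rank exceeds the rank of the mode-1 unfolding by at most 1, by a theorem of Friedland [4]; (3) the rank is at most the order, by a theorem of Zhang, Huang, and Qi [8]. The last paper also shows that all rank decompositions are symmetric when the rank is smaller than the order.

Our purpose is to simplify the proof of these two results of [8]; we know of no earlier simplification. The original argument selects modes one at a time until the partial outer products become linearly independent. It then works backward through the selected modes to show that their factors are proportional. It needs two lemmas on the growth of spans, treats ranks 1 and 2 separately, and is run a second time when the rank equals the order.

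We keep from [8] the idea of following a dimension as modes are added. We also use the identity obtained by exchanging two modes of a symmetric tensor, as in [4, sections 5 and 6]. The new step is to start from a decomposition that is *not* symmetric and to place two modes that disagree last. Every mode but the last then disagrees with a later one, and this alone forces the dimension to change at each step. No selection of modes, backward induction, or growth lemma is needed.

Section 2 fixes notation. Section 3 contains the dimension count and settles ranks below the order. Section 4 settles rank equal to the order, which completes the proof of the theorem of [8]. Section 5 is a supplement, giving a common extension of cases (2) and (3) over $\mathbb R$ and $\mathbb C$. No proof below depends on a cited result.

## 2. Preliminaries

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $m,n\ge2$. For a subspace $V\subseteq\mathbb F^n$, let $S^m(V)$ be the space of symmetric tensors in $V^{\otimes m}$. The $m$ positions of the tensor product are called *modes*. To *contract* a mode with a covector is to apply the covector to the factor in that position. We write $x\wedge y=x\otimes y-y\otimes x$; this matrix vanishes exactly when $x$ and $y$ are linearly dependent.

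Let $\mathcal A\in S^m(\mathbb F^n)$. We assume $\mathcal A\neq0$, since our results are trivial for the zero tensor. The rank $r(\mathcal A)$ is the least number of outer products with sum $\mathcal A$, and a sum of this length is a *rank decomposition*. A decomposition is *symmetric* if every term has the form $\alpha y^{\otimes m}$ with $\alpha\in\mathbb F$ and $y\in\mathbb F^n$. The least length of a symmetric decomposition is the symmetric rank $r_S(\mathcal A)$. Thus $r(\mathcal A)\le r_S(\mathcal A)$.

Given a rank decomposition, choose a covector $h$ that vanishes on none of its finitely many factors. After rescaling the factors, the decomposition reads

$$
\mathcal A=\sum_{i=1}^r c_i\,x^{(i,1)}\otimes\cdots\otimes x^{(i,m)},\qquad c_i\ne0,\quad h(x^{(i,j)})=1,
\tag{2.1}
$$

where $r=r(\mathcal A)$. Proportional factors are now equal. Hence (2.1) is symmetric exactly when the $n\times r$ matrices

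$$
X_j=[\,x^{(1,j)},\dots,x^{(r,j)}\,],\qquad j=1,\dots,m,
$$

are all equal. Since $\mathcal A$ is symmetric, permuting $X_1,\dots,X_m$ gives another rank decomposition of $\mathcal A$.

For a symmetric tensor $\mathcal B$ and a subspace $V$, we have

$$
\mathcal B\in V\otimes\mathbb F^n\otimes\cdots\otimes\mathbb F^n\quad\Longrightarrow\quad\mathcal B\in S^m(V).
\tag{2.2}
$$

Indeed, extend a basis of $V$ to one of $\mathbb F^n$. An entry of $\mathcal B$ vanishes if its first index exceeds $\dim V$, and so, by symmetry, if any index does.

Let $d(\mathcal A)$ be the least dimension of a subspace $V$ with $\mathcal A\in S^m(V)$. By (2.2), this is the rank of the mode-1 unfolding, that is, of $\mathcal A$ regarded as an $n\times n^{m-1}$ matrix. Also by (2.2), $\operatorname{rank}X_1\ge d(\mathcal A)$.

## 3. Symmetry of rank decompositions when the rank is less than the order

We begin with a standard consequence of minimality. It is stated in [8, Lemma 3.1] with a reference to [1], and we include its short proof.

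**Lemma 3.1.** *For a rank decomposition (2.1) and any mode $l$, the tensors $\mathcal Z_i=\bigotimes_{j\ne l}x^{(i,j)}$, $i=1,\dots,r$, are linearly independent.*

*Proof.* Otherwise, after renumbering, $l=m$ and $\mathcal Z_r=\sum_{i<r}\beta_i\mathcal Z_i$. Then

$$
\mathcal A=\sum_{i<r}\mathcal Z_i\otimes\bigl(c_ix^{(i,m)}+c_r\beta_ix^{(r,m)}\bigr)
$$

has rank less than $r$. $\square$

The next lemma is the core of the paper.

**Lemma 3.2.** *If $\mathcal A\in S^m(\mathbb F^n)$ has a rank decomposition that is not symmetric, then*

$$
r(\mathcal A)\ge m+d(\mathcal A)-2.
$$

*Proof.* Write the decomposition as (2.1), and permute the modes so that $X_{m-1}\ne X_m$. Consider the spaces of linear relations

$$
R_k=\Bigl\{a\in\mathbb F^r:\ \sum_{i}a_i\,x^{(i,1)}\otimes\cdots\otimes x^{(i,k)}=0\Bigr\}.
$$

Since $\dim R_1=r-\operatorname{rank}X_1\le r-d(\mathcal A)$, it is enough to prove that

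$$
R_1\supsetneq R_2\supsetneq\cdots\supsetneq R_{m-1}.
\tag{3.1}
$$

Fix $k$ with $2\le k\le m-1$. Contracting mode $k$ with $h$ shows that $R_k\subseteq R_{k-1}$. Because $X_{m-1}\ne X_m$, there is a mode $l>k$ with $X_l\ne X_k$. Put

$$
\mathcal P_i=\bigotimes_{j<k}x^{(i,j)},\qquad \mathcal Q_i=\bigotimes_{j>k,\ j\ne l}x^{(i,j)},
$$

where an empty product is the scalar 1. Exchanging modes $k$ and $l$ leaves $\mathcal A$ unchanged, so

$$
\sum_i c_i\,\mathcal P_i\otimes\mathcal Q_i\otimes\bigl(x^{(i,k)}\wedge x^{(i,l)}\bigr)=0.
\tag{3.2}
$$

The matrices $c_i\,x^{(i,k)}\wedge x^{(i,l)}$ are not all zero. Choose a position at which their entries $a_1,\dots,a_r$ are not all zero. By (3.2) and Lemma 3.1, respectively,

$$
\sum_i a_i\,\mathcal P_i\otimes\mathcal Q_i=0
\qquad\text{and}\qquad
\sum_i a_i\,\mathcal P_i\otimes x^{(i,k)}\otimes\mathcal Q_i\ne0 .
$$

Fix the indices in the modes of the $\mathcal Q_i$ so that the second sum remains nonzero, and let $q_i$ be the corresponding entry of $\mathcal Q_i$. Then $(a_1q_1,\dots,a_rq_r)$ lies in $R_{k-1}$ but not in $R_k$. $\square$

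The first part of the theorem of Zhang, Huang, and Qi [8, Theorem 3.8] follows at once.

**Theorem 3.3.** *If $\mathcal A\in S^m(\mathbb F^n)$ has rank less than $m$, then all its rank decompositions are symmetric. In particular, $r_S(\mathcal A)=r(\mathcal A)$.*

*Proof.* If some rank decomposition were not symmetric, Lemma 3.2 would give $d(\mathcal A)\le1$, that is, $\mathcal A=\alpha y^{\otimes m}$. But then the decomposition would consist of the single symmetric term $\mathcal A$. $\square$

## 4. Comon's Conjecture when the rank equals the order

The first assertion of Theorem 3.3 fails at rank $m$, as the following example from [8] shows.

**Example 4.1.** For linearly independent $a,b\in\mathbb F^n$, let

$$
\mathcal W=\sum_{j=1}^m b^{\otimes(j-1)}\otimes a\otimes b^{\otimes(m-j)}.
\tag{4.1}
$$

If $r(\mathcal W)<m$, Theorem 3.3 lets us write $\mathcal W=\sum_{i=1}^{m-1}\alpha_iy_i^{\otimes m}$, with zero coefficients allowed. Choose covectors $f_1,\dots,f_{m-1}$ with $f_i(b)=1$, and with $f_i(y_i)=0$ unless $y_i$ is a multiple of $b$. Contracting the first $m-1$ modes with them turns this sum into a multiple of $b$. It turns (4.1) into $a$ plus a multiple of $b$, a contradiction. So (4.1) is a rank decomposition that is not symmetric.

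By Lemma 3.2, this can happen at rank $m$ only for *binary* tensors, meaning those with $d(\mathcal A)\le2$. Their symmetric rank obeys a known bound (see [3, 7]), which we prove by Sylvester's apolarity method.

**Lemma 4.2.** *If $\dim V=2$ and $\mathcal A\in S^m(V)$, then $r_S(\mathcal A)\le m$.*

*Proof.* Regard elements of $S^m(V)$ as symmetric $m$-linear forms on $V^*$. The coefficients of the polynomial $f\mapsto\mathcal A(f,\dots,f)$ are the entries of $\mathcal A$ times binomial coefficients, so it is nonzero at some $f$. By continuity, there are pairwise nonproportional covectors $f_1,\dots,f_{m-1}$ near $f$ such that

$$
\mathcal A(f_1,\dots,f_{m-1},f_i)\ne0,\qquad i=1,\dots,m-1 .
$$

Choose $f_m\ne0$ with $\mathcal A(f_1,\dots,f_{m-1},f_m)=0$. It is proportional to none of $f_1,\dots,f_{m-1}$. For $i=1,\dots,m$, let $y_i\in V$ span the kernel of $f_i$.

The equation $\mathcal B(f_1,\dots,f_m)=0$ fails for $\mathcal B=v^{\otimes m}$ when $v$ lies in none of these kernels. It therefore defines an $m$-dimensional subspace $H$ of the $(m+1)$-dimensional space $S^m(V)$. This subspace contains $\mathcal A$ and $y_1^{\otimes m},\dots,y_m^{\otimes m}$. These $m$ powers are linearly independent, because contraction with the $m-1$ covectors $f_j$, $j\ne i$, annihilates all of them except $y_i^{\otimes m}$. Hence they span $H$, and $\mathcal A$ is a linear combination of them. $\square$

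We now obtain the second part of the theorem [8, Theorem 4.2].

**Theorem 4.3.** *If $\mathcal A\in S^m(\mathbb F^n)$ has rank $m$, then its symmetric rank is $m$.*

*Proof.* Take a rank decomposition. If it is symmetric, we are done. If not, then $d(\mathcal A)\le2$ by Lemma 3.2, and $r_S(\mathcal A)\le m=r(\mathcal A)$ by Lemma 4.2. $\square$

**Corollary 4.4.** *The equality $r_S(\mathcal A)=r(\mathcal A)$ holds for every $\mathcal A\in S^m(\mathbb F^n)$ with $r(\mathcal A)\le m$ or $r_S(\mathcal A)\le m+1$. In particular, it holds for all binary symmetric tensors.*

*Proof.* Theorems 3.3 and 4.3 cover $r(\mathcal A)\le m$. In the remaining case, $m<r(\mathcal A)\le r_S(\mathcal A)\le m+1$, which forces equality. The last assertion follows from Lemma 4.2. $\square$

## 5. Comon's Conjecture for some ranks above the order

The chain (3.1) also controls the case of equality in Lemma 3.2. The theorem below contains the real and complex cases of [4, Theorem 1.1], whose hypotheses are $m\ge3$ and $r(\mathcal A)\le d(\mathcal A)+1$. As in [4, section 5], we use that a nonzero matrix $x\wedge y$ determines the plane $\operatorname{Span}\{x,y\}$, which is its column space.

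**Theorem 5.1.** *Let $m\ge3$ and $\mathcal A\in S^m(\mathbb F^n)$. If $r(\mathcal A)\le m+d(\mathcal A)-2$, then $r_S(\mathcal A)=r(\mathcal A)$.*

*Proof.* We may assume that the rank decomposition (2.1) is not symmetric. For modes $k\ne l$, put

$$
I_{k,l}=\{i:\ x^{(i,k)}\ne x^{(i,l)}\}.
$$

We first show that, if $I_{k,l}\neq\emptyset$, the plane $\operatorname{Span}\{x^{(i,k)},x^{(i,l)}\}$ is the same for all $i\in I_{k,l}$. For this purpose we may permute the modes so that $(k,l)=(m-1,m)$. Then (3.1) gives

$$
\dim R_{m-2}\le r-d(\mathcal A)-(m-3)\le1 .
$$

By (3.2), every row of the $n^2\times r$ matrix with columns $c_i\,x^{(i,m-1)}\wedge x^{(i,m)}$ lies in $R_{m-2}$. Its nonzero columns are therefore proportional, which proves the claim. Denote the common plane by $L_{k,l}$.

Choose $k$ so that $|I_{1,k}|$ is as large as possible. We next show that $x^{(i,1)}\in L_{1,k}$ whenever the $i$th term of (2.1) is not symmetric. This is clear if $i\in I_{1,k}$. Otherwise $i\in I_{1,l}\setminus I_{1,k}$ for some $l$, and by the choice of $k$ there is an index $t\in I_{1,k}\setminus I_{1,l}$. Thus

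$$
x^{(i,k)}=x^{(i,1)}\ne x^{(i,l)},\qquad x^{(t,l)}=x^{(t,1)}\ne x^{(t,k)}.
$$

Both $i$ and $t$ belong to $I_{k,l}$, and so

$$
x^{(i,1)}\in L_{k,l}=\operatorname{Span}\{x^{(t,k)},x^{(t,1)}\}=L_{1,k}.
$$

Let $\mathcal B$ be the sum of the nonsymmetric terms of (2.1), and let $s$ be their number. The tensor $\mathcal B$ is symmetric, since it is $\mathcal A$ minus symmetric terms. By (2.2), it lies in $S^m(L_{1,k})$, so Corollary 4.4 gives $r_S(\mathcal B)=r(\mathcal B)\le s$. Adding back the $r-s$ symmetric terms yields $r_S(\mathcal A)\le r$. $\square$

## REFERENCES

[1] J. Buczyński and J. M. Landsberg, *Ranks of tensors and a generalization of secant varieties*, Linear Algebra Appl., 438 (2013), pp. 668–689.

[2] P. Comon, G. Golub, L.-H. Lim, and B. Mourrain, *Symmetric tensors and symmetric tensor rank*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1254–1279.

[3] P. Comon and G. Ottaviani, *On the typical rank of real binary forms*, Linear Multilinear Algebra, 60 (2012), pp. 657–667.

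[4] S. Friedland, *Remarks on the symmetric rank of symmetric tensors*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 320–337; arXiv:1505.00860.

[5] J. Li, *Rank Additivity and Comon's Conjecture for Real Hankel Tensors*, preprint, arXiv:2611.13823, 2026.

[6] B. Lovitz, *A $27\times27\times27$ Counterexample to Comon's Conjecture*, preprint, arXiv:2609.28292, 2026.

[7] B. Reznick, *On the length of binary forms*, in Quadratic and Higher Degree Forms, Springer, New York, 2013, pp. 207–232.

[8] X. Zhang, Z.-H. Huang, and L. Qi, *Comon's conjecture, rank decomposition, and symmetric rank decomposition of symmetric tensors*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 1719–1728.
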